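# THE CAPACITY OF A NOISY HEBBIAN MATRIX

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hebbian matrix of $m$ uniformly random sign patterns of length $n$ is observed in Gaussian noise. The load $m/n$ and the signal-to-noise ratio are fixed, and $m$ goes to infinity. A critical load is shown to exist. Above it no decoder recovers the patterns better than by guessing, the mutual information is asymptotically that of Gaussian patterns, and the matrix is best denoised by changing only its eigenvalues. Below it these three properties fail together, along an infinite sequence of sizes. This proves, for sign patterns, the existence of the denoising–factorization transition conjectured by Barbier, Camilli, Ko and Okajima. The critical load is found asymptotically for small signal-to-noise ratios, and within a constant factor for large ones.

**Keywords:** capacity, Hebbian matrix, logarithmic Sobolev inequality, matrix factorization, universality.

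## 1. Introduction

The capacity of a Hebbian memory is usually studied for a fixed decoding rule [1, 2]. Let $X$ be uniformly distributed over the $m\times n$ matrices with entries in $U=\{+1,-1\}$. Its rows $X_r$ are the patterns and $H=X^TX$ is its Hebbian matrix. Piret [1] analysed the rule $u\mapsto\operatorname{sgn}(uH)$ for $m$ proportional to $n$. He noticed that its error rate on the rows of $X$ goes to zero when the load $\alpha=m/n$ grows, although $H/m$ then approaches the identity. The performance of one rule is thus a poor guide to what the matrix remembers. We ask what *any* decoder can obtain from $H$ at a fixed load, when the weights are imprecise.

The decoder receives
$$Y=cH+Z,\qquad c=(\gamma/m)^{1/2}.\tag{1}$$
Here $Z$ is symmetric and independent of $X$. Its entries on and above the diagonal are independent centred Gaussians, of variance 2 on the diagonal and 1 elsewhere. Thus $\gamma>0$ is the signal-to-noise ratio of one weight. Since $H$ is unchanged by a signed permutation $P$ of the patterns, we measure recall by
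$$\rho(m,n,\gamma)=\max_{\hat X}\ \frac1{mn}\,E\max_P\operatorname{tr}(PX\hat X^T),\tag{2}$$
where $\hat X$ goes through all functions of $Y$ with values in $U^{m\times n}$. The best decoder gets a fraction $(1+\rho)/2$ of the bits right. We also consider the estimation of $H$. We denote by $\mathrm{mse}$ the least value of $E\sum_{s,t}(H_{st}-\hat H_{st})^2/mn^2$ over all estimators $\hat H(Y)$, and by $\mathrm{mse}^\circ$ its least value over the estimators that commute with $Y$.

Recall of a bounded number of patterns from noisy weights is studied in [3]. For $m/n\to\alpha>0$, the information is known when the entries of $X$ are standard Gaussians, because the law of $H$ is then rotation invariant [4–7]. Let $\mu$, with density $f$, be the limiting eigenvalue distribution of $Y/\sqrt n$. It is the same for Gaussian and sign patterns. For Gaussian patterns $I(X;Y)/n^2$ converges to
$$\iota(\alpha,\gamma)=\frac18+\frac12\iint\log|s-t|\,d\mu(s)\,d\mu(t).\tag{3}$$
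This limit is differentiable in $\gamma$, with
$$4\,\partial_\gamma\iota=\frac1\gamma\Big(1-\frac{4\pi^2}3\int f^3\Big)\tag{4}$$
(see [7], and eqs. (9), (10) of [10]).

For sign patterns, Camilli and Mézard [8] gave replica evidence for recall at small loads. Semerjian [9] asked whether the Gaussian answers are universal. Barbier, Camilli, Ko and Okajima [10] proved that they fail for large $\gamma$. From simulations they conjectured a transition between two phases. In the first, (3) holds, estimators commuting with $Y$ are optimal, and $X$ cannot be estimated. In the second, all three statements are false.

In this paper we prove that, for every $\gamma>0$, these phases are separated by one critical load $\alpha_c(\gamma)$. Below it the failure is obtained for infinitely many $m$, and in an explicit part of that range recall holds for all large $m$. Section 2 gives an approximate integration by parts for random signs. It is used in Sec. 3 to show that recall is the only obstacle to the rotation invariance of $Y$. Section 4 bounds the region where recall is possible, and Sec. 5 contains the main theorem.

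In the sequel $m\to\infty$ and $m/n\to\alpha\in(0,\infty)$. Logarithms are natural, $h$ is the differential entropy, and $D$ is the Kullback–Leibler divergence. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes positive constants independent of $m$. Outside an event of exponentially small probability, $\|X\|$ and $\|Z\|$ are at most $C\sqrt n$. We discard this event in expectations of quantities with polynomially bounded moments. The Marchenko–Pastur and Bai–Yin theorems are used as in [11].

## 2. Effect of a sign change on a smooth function

Let $x_1,\dots,x_m$ be independent uniform signs and let $\omega$ be independent of them. Assume that $\omega$ determines vectors $v_0,d_1,\dots,d_m$ of a Euclidean space $V$, with $|d_r|\le d$, and bounded vectors $b_1,\dots,b_m$ of a Euclidean space $V'$. Put
$$v=v_0+\sum_r x_rd_r,$$
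and let $\mathcal F$ be a function of $(\omega,x)$ that determines $v$.

Let $\xi$ be an independent standard Gaussian vector of $V$ and let $\delta>0$. Consider a mapping $\psi:V\to V'$ with $\|\psi\|_2^2=E|\psi(v+\delta\xi)|^2<\infty$. It may depend on a parameter that is determined both by $\omega$ and by $\mathcal F$. Its smoothed version is $\phi(u)=E_\xi\,\psi(u+\delta\xi)$. Expanding $\psi(v+\delta\xi)$ in Hermite polynomials of $\xi$, one sees that $\phi$ is the sum of its Taylor series at $v$, and that
$$\sum_{p\ge0}\frac{\delta^{2p}}{p!}\,E|\nabla^p\phi(v)|^2=\|\psi\|_2^2.\tag{5}$$

Changing the sign of $x_r$ preserves the law of $(\omega,x)$. Hence
$$E[x_r\,b_r\cdot\phi(v)]=-E[x_r\,b_r\cdot\phi(v-2x_rd_r)].$$
We expand the right-hand side and sum over $r$. With $\partial_{d_r}$ the derivative along $d_r$, this gives
$$E\sum_r b_r\cdot\big[x_r\phi(v)-\partial_{d_r}\phi(v)\big]=-\frac12\sum_{p\ge2}\frac{(-2)^p}{p!}\,E[\nabla^p\phi(v)\cdot\Theta_p],\tag{6}$$
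where $\Theta_p=\sum_r x_r^{p+1}\,b_r\otimes d_r^{\otimes p}$. The series converges absolutely by (5).

The tensor $\nabla^p\phi(v)$ is determined by $\mathcal F$, so $\Theta_p$ may be replaced by $E[\Theta_p\mid\mathcal F]$. Let primes refer to a second copy of $(\omega,x)$, conditionally independent of the first given $\mathcal F$. Then
$$E\big|E[\Theta_p\mid\mathcal F]\big|^2=E[\Theta_p\cdot\Theta_p']\le d^{\,2p-4}\,E\sum_{r,j}|b_r\cdot b_j'|\,(d_r\cdot d_j')^2 .$$
Using (5) and the Cauchy–Schwarz inequality in (6), we obtain

**Theorem 1:** With $K=\sum_{p\ge2}(2/\delta)^pd^{\,p-2}/\sqrt{p!}<\infty$,
$$\Big|E\sum_r b_r\cdot\big[x_r\phi(v)-\partial_{d_r}\phi(v)\big]\Big|\le K\,\|\psi\|_2\Big(E\sum_{r,j}|b_r\cdot b_j'|\,(d_r\cdot d_j')^2\Big)^{1/2}.$$

For Gaussian $x_r$ the left-hand side would vanish, and estimating it for other laws is the idea of Stein's method [12]. The useful features here are that $K$ does not depend on the dimensions and that the error involves only overlaps between two posterior samples.

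## 3. Distribution of $O^TYO$ for a random rotation $O$

Let $O$ be uniform in $SO(n)$ and independent of $(X,Z)$. Put
$$Y^\circ=O^TYO,\qquad \Delta(m,n,\gamma)=n^{-2}D(Y\,\|\,Y^\circ).$$
Changing the sign of a column of $X$ preserves its law, so the law of $Y^\circ$ is invariant under the whole orthogonal group. We give the symmetric matrices the inner product $\langle A,B\rangle=\frac12\operatorname{tr}AB$, for which $Z$ is a standard Gaussian vector.

We first relate $\Delta$ to the mutual information. Since the density of $Y^\circ$ is invariant, $n^2\Delta=h(Y^\circ)-h(Y)$. For random symmetric matrices $B_0,B_1$ independent of $Z$ one has
$$|h(B_0+Z)-h(B_1+Z)|\le n\,(E|B_0-B_1|^2)^{1/2}$$
(cf. [13]). Indeed, along the segment from $B_0$ to $B_1$ the derivative of the entropy is $-E\langle B_1-B_0,\nabla\log p\rangle$, where $p$ is the current density, and the Fisher information is at most the dimension.

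Take for $B_0$ and $B_1$ the matrices with the same uniformly random eigenvectors and with the ordered eigenvalues of $cH$, for sign patterns and for Gaussian patterns respectively. The Marchenko–Pastur theorem gives $E|B_0-B_1|^2=o(n^2)$. Thus (3) implies
$$n^{-2}[h(Y^\circ)-h(Z)]\to\iota,\qquad n^{-2}I(X;Y)=\iota-\Delta+o(1).\tag{7}$$

Next we express recall by overlaps. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and put
$$Q=X'X^T/n,\qquad w(m,n,\gamma)=\frac1m\,E\sum_{r,j}Q_{rj}^4 .$$
We claim that
$$\rho^8\le w\le C\rho^{1/2}+o(1).\tag{8}$$
For the first inequality, let $P=P(X,Y)$ be optimal in (2) and let $P'=P(X',Y)$. By Cauchy–Schwarz, $\rho^2mn\le E|E[PX\mid Y]|^2$. The diagonal entries of $P'QP^T$ therefore have average expectation at least $\rho^2$, and Jensen's inequality applies.

For the second inequality, note that each row and column of $Q$ has squared norm at most $C$. The entries smaller than $t$ in absolute value contribute at most $Ct^2$ to $w$. The other entries form a bipartite graph of maximum degree at most $C/t^2$, which is a union of that many matchings. Each matching contributes at most $\max_P\operatorname{tr}(PQ)$ to $\sum Q_{rj}^4$. Since $X'$ is a randomized decoder, $w\le Ct^2+C\rho/t^2+o(1)$. Taking $t^2=\rho^{1/2}$ proves (8).

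Let us now bound $\Delta$ from above. The logarithmic Sobolev inequality on $SO(n)$ [14, ch. 5] states that, for $n\ge3$ and smooth $F>0$,
$$E[F\log F]-E[F]\log E[F]\le\frac Cn\,E\big[F\,|\nabla\log F|^2\big],$$
with $C$ absolute. Let $p$ be the density of $Y$ and put $[A,B]=AB-BA$. For antisymmetric $\Omega$, the derivative of $\log p(e^{-t\Omega}ye^{t\Omega})$ at $t=0$ is $\frac12\operatorname{tr}(\Omega[\nabla\log p(y),y])$. We apply the inequality to $F(O)=p(O^TyO)$ and integrate over $y$, which gives
$$\Delta\le Cn^{-3}\,E\big|[Y,\nabla\log p(Y)]\big|^2 .\tag{9}$$

Fix $\gamma'<\gamma$ and write $\gamma'=\gamma/(1+\delta^2)$. Let $W=Z+\delta Z'$, with $Z'$ an independent copy of $Z$. The matrix $Y_\delta=cH+W$ is a multiple of a matrix (1) with ratio $\gamma'$, and both sides of (9) are unchanged by scaling. Let $p_\delta$ be the density of $Y_\delta$. We have to bound
$$\mathcal A^2=E|A(Y_\delta)|^2,\qquad A(y)=[y,\nabla\log p_\delta(y)].$$
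The matrix $A$ is antisymmetric. Moreover $\nabla\log p_\delta(Y_\delta)=-E[W\mid Y_\delta]/(1+\delta^2)$ and $[Y_\delta,W]=c[H,W]$. Hence
$$\mathcal A^2=-\frac{2c}{1+\delta^2}\,E\operatorname{tr}(A^THW)=-\frac{2c}{1+\delta^2}\sum_{r,s}E[(XA)_{rs}(XW)_{rs}].\tag{10}$$

Fix $s$ and let $e_s$ be the $s$th unit vector. Let $b_r$ be the column vector $X_r^T$ with its $s$th entry set to zero, and put
$$x_r=X_{rs},\qquad d_r=c\,(b_re_s^T+e_sb_r^T),\qquad\psi_s(y)=A(y)e_s .$$
Then $Y=v_0+\sum_rx_rd_r$, where $v_0$, $b_r$ and $d_r$ do not depend on column $s$ of $X$. We are in the setting of Sec. 2 with $v=\mathcal F=Y$. Here $\langle d_r,d_j'\rangle=c^2\,b_r\cdot b_j'$ and $\langle d_r,d_r\rangle\le C$. Since $A_{ss}=0$, we also have
$$(XA)_{rs}=b_r\cdot\psi_s,\qquad c\,(XW)_{rs}=\langle W,d_r\rangle+c\,x_rW_{ss}.$$

The terms $c\,x_rW_{ss}$ contribute to (10) at most
$$2c\Big|E\sum_sW_{ss}\,(He_s)\cdot(Ae_s)\Big|\le Cn\,\mathcal A .$$
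By Gaussian integration by parts in $W$, the terms $\langle W,d_r\rangle$ contribute
$$-2\sum_sE\sum_rb_r\cdot\partial_{d_r}\phi_s(Y).$$
Theorem 1 allows us to replace $\partial_{d_r}\phi_s$ by $x_r\phi_s$. After this replacement the sum vanishes, because
$$\sum_sE\sum_rx_r\,b_r\cdot\phi_s(Y)=E\operatorname{tr}(HA)=0 .$$

It remains to bound the error of the replacement. We have $|b_r\cdot b_j'|\le n|Q_{jr}|+1$, and $E\sum|Q_{jr}|^3\le Cm\,w^{1/2}$ by Cauchy–Schwarz. The error for column $s$ is therefore at most $Cn(w^{1/4}+n^{-1})\|\psi_s\|_2$. Since $\sum_s\|\psi_s\|_2\le n^{1/2}\mathcal A$, we get
$$\mathcal A\le C\,(n^{3/2}w^{1/4}+n).$$
Together with (8) and (9) this leads to

**Theorem 2:** For fixed $0<\gamma'<\gamma$,
$$\Delta(m,n,\gamma')\le C\,\rho(m,n,\gamma)^{1/4}+o(1).$$

We turn to the converse. As in independent component analysis, recalled patterns reveal projections that are not Gaussian. Write $n=n_1+n_2$, where $n_1/n$ has a limit in $(0,1)$, and split $X=[X^{(1)}\ X^{(2)}]$ and $Y$ accordingly. The block $Y_{11}$ is the matrix (1) associated with $X^{(1)}$. Draw $X'$ from the posterior law of $X^{(1)}$ given $Y_{11}$, and put $Q=X'X^{(1)T}/n_1$ and
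$$N=\frac{X'Y_{12}}{cn_1}=QX^{(2)}+\frac{X'Z_{12}}{cn_1}.$$
Choose $C_0$ such that $\|N\|\le C_0\sqrt n$ outside an exponentially small event. When this bound holds, define
$$\Phi(N)=\sum_{r,s}\big[\exp(-|N_r|^2/2n_2)-\cos N_{rs}\big],$$
and otherwise put $\Phi(N)=0$.

Given $X^{(1)}$ and $X'$, the entries of the row $N_r$ have variance $\sigma_r^2=\sum_jQ_{rj}^2+1/(c^2n_1)\le C$. For $|t|\le1$ one has $0<\cos t\le\exp(-t^2/2-t^4/12)$. The conditional mean of $\cos N_{rs}$ is thus at most
$$\exp\Big(-\sigma_r^2/2-\sum_jQ_{rj}^4/12\Big).$$
By Jensen's inequality, that of $\exp(-|N_r|^2/2n_2)$ is at least $\exp(-\sigma_r^2/2)$. With $w_1=w(m,n_1,\gamma)$ we obtain
$$E\,\Phi(N)\ge[w_1/C-o(1)]\,n^2 .$$

Apply the same randomized procedure to $Y^\circ$ and call the result $N^\circ$. Its law is invariant under right multiplication by $SO(n_2)$. Fix a matrix $N$ with $\|N\|\le C_0\sqrt n$, and let $O$ be uniform in $SO(n_2)$. A coordinate of a uniform point on a sphere is asymptotically Gaussian, so $E\,\Phi(NO)=o(n^2)$ uniformly in $N$. Also, $O\mapsto\Phi(NO)$ has Lipschitz constant at most $Cn^{3/2}$. Concentration on $SO(n_2)$, which follows from the logarithmic Sobolev inequality [14], gives
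$$\log E\,e^{t\Phi(N^\circ)}\le Ct^2n^2+t\,o(n^2),\qquad t\ge0 .$$
Finally,
$$n^2\Delta\ge D(N\|N^\circ)\ge tE\,\Phi(N)-\log E\,e^{t\Phi(N^\circ)}.$$
We take $t$ equal to a small multiple of $w_1$ and use (8).

**Theorem 3:** If $n_1/n$ has a limit in $(0,1)$, then
$$\Delta(m,n,\gamma)\ge\rho(m,n_1,\gamma)^{16}/C-o(1).$$

## 4. Bounds on the recall of $X$ from $Y$

Put $a=\gamma(1-\alpha^{-1/2})^2$ for $\alpha>1$, and $a=0$ otherwise. By the Bai–Yin theorem, the least eigenvalue of $c^2H$ is at least $a-o(1)$ with probability tending to one. Define
$$\kappa=\frac\gamma\alpha\cdot\frac{\log(1+a)}a,$$
where the last factor is 1 for $a=0$. We first show that recall is impossible for $\kappa<1$. We do this by reducing the observation of one column of $X$ to a linear channel with nearly Gaussian noise. A reduction of this kind is used heuristically in [10].

Call *hint* a sequence of random variables $S$, one for each $m$, such that $I(X;S\mid Y)\le m(\log m)^k$ for some fixed $k$ and all large $m$. Put
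$$q=\sup_S\ \limsup_m\ \frac1{mn}E\big|E[X\mid Y,S]\big|^2 .$$
The optimal $P$ in (2) is a hint, so $\limsup\rho^2\le q$. It is enough to prove $q\le\kappa q$.

Take a hint $S$, and cut the columns of $X$ into $\lceil n/\ell\rceil$ blocks $B$ of size at most $\ell=\lceil(\log m)^{k+1}\rceil$. Let $x$ be the last column of $X$, and let $X_-$ consist of the other columns. The last column of $Y$, without its diagonal entry, is $g=cX_-^Tx+z$, with $z$ standard Gaussian. Let $\mathcal D_0$ consist of the first $\ell-1$ columns of $X$, and of $Y$ without its last row and column. Put $J=I(x;g\mid\mathcal D_0)$.

The columns of $X$ are independent and the model is symmetric in them. The chain rule therefore gives $I(X^B;Y)\le|B|J$, where $X^B$ is the submatrix of the block $B$. The information obtained about a uniform sign is at least half the mean square of its posterior mean. As the entries of $X^B$ are independent, it follows that
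$$\tfrac12E\big|E[X\mid Y,S]\big|^2\le\sum_BI(X^B;Y,S)\le nJ+o(m^2).\tag{11}$$

To bound $J$ we enlarge $\mathcal D_0$ until a little more information no longer matters. This is a form of pinning [15]. Let $H_-=X_-^TX_-$ and $L=m(\log m)^2$. Consider variables $S_0$ generated from $(X_-,\mathcal D_0)$ and independent randomness, with $I(X_-;S_0\mid\mathcal D_0)\le iL$. Let $\nu_i$ be the supremum over them of
$$m^{-2}E\big|E[X_-\mid\mathcal D_0,S_0]\big|^2+m^{-3}E\big|E[H_-\mid\mathcal D_0,S_0]\big|^2 .$$
The $\nu_i$ are nondecreasing and bounded by $C$. Hence $\nu_{i+1}-\nu_i\le C/\log m$ for some $i\le\log m$. Choose $S_0$ that attains $\nu_i$ within $1/m$, and put $\mathcal D=(\mathcal D_0,S_0)$. Since $x$ is independent of $\mathcal D$, we have $J\le I(x;g\mid\mathcal D)$.

Define
$$\bar X=E[X_-\mid\mathcal D],\quad T=X_--\bar X,\quad\Gamma=c^2E[H_-\mid\mathcal D],\quad\Sigma=c^2E[T^TT\mid\mathcal D]=\Gamma-c^2\bar X^T\bar X .$$
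The variable $S_0$ together with the first $\ell-1$ columns is a hint, so
$$E|\bar X|^2\le[q+o(1)]\,mn.\tag{12}$$
Outside an exponentially small event, $\|\bar X\|$ and $\|T\|$ are at most $C\sqrt n$. By the choice of $S_0$ and Pythagoras' theorem, every $S_1$ with $I(X_-;S_1\mid\mathcal D)\le L$ satisfies
$$E\big|E[cT\mid\mathcal D,S_1]\big|^2=o(m),\qquad E\big|E[c^2T^TT\mid\mathcal D,S_1]-\Sigma\big|^2=o(m).\tag{13}$$
For the second estimate one writes $T^TT=H_--\bar X^TT-T^T\bar X-\bar X^T\bar X$.

Let $\mathcal F=(\mathcal D,x,X_-^Tx)$. It adds at most $n\log(m+1)$ to the information about $X_-$, so (13) applies to it. Let $T'$ be a conditionally independent copy of $T$ given $\mathcal F$, and put $R_{rj}=c^2\,T_r\cdot T_j'$. For each $r$ reveal an index $j$ that maximizes $|R_{rj}|$, and the sign of that $R_{rj}$. This adds at most $m\log 2m$ to the information contained in $(\mathcal F,T')$, so (13) still applies. These data determine a matrix $M$ whose rows are signed rows of $cT'$, with $|M|^2\le Cm$ and $cT\cdot M=\sum_r\max_j|R_{rj}|$. Therefore
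$$E\sum_r\max_j|R_{rj}|=o(m).\tag{14}$$

We now show that $u=cT^Tx+z=g-c\bar X^Tx$ is nearly Gaussian, even when $x$ is known. Fix $\eta>0$ and let $y=x/\eta+z'$, with $z'$ an independent standard Gaussian vector. Put $\Lambda=\mathrm{Id}+\Sigma$ and
$$\psi(u,y)=u+\Lambda\nabla_u\log p(u\mid y,\mathcal D).$$
Apply theorem 1 with this $\psi$, the above $\mathcal F$, and
$$\omega=(X_-,\mathcal D),\quad\delta=1,\quad v=(cT^Tx,\ x/\eta),\quad b_r=cT_r,\quad d_r=(cT_r,\ e_r/\eta).$$
Here $\sum_j(d_r\cdot d_j')^2\le C$, with $C$ depending on $\eta$. By (14) the error in theorem 1 is $o(\sqrt m)\|\psi\|_2$. Moreover
$$\sum_rb_r\cdot\partial_{d_r}\phi=\operatorname{tr}(c^2T^TT\,\nabla_u\phi)+\eta^{-1}\sum_rcT_r\cdot\partial_{y_r}\phi .$$
Condition on $\mathcal F$ and use (13) and (5). The expectation of this sum is then $E\operatorname{tr}(\Sigma\nabla_u\psi)+o(\sqrt m)\|\psi\|_2$. Adding the Gaussian identity $E[z\cdot\psi]=E\operatorname{tr}\nabla_u\psi$, we find
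$$E[u\cdot\psi]-E\operatorname{tr}(\Lambda\nabla_u\psi)=o(\sqrt m)\,\|\psi\|_2 .$$
Integration by parts against the density of $u$ shows that the left-hand side equals $\|\psi\|_2^2$. Hence $\|\psi\|_2^2=o(m)$.

Let $\mathcal N$ be the centred Gaussian law with covariance $\Lambda$. The Gaussian logarithmic Sobolev inequality [16] gives
$$E\,D\big(p(\cdot\mid y,\mathcal D)\,\|\,\mathcal N\big)\le\tfrac12E|\Lambda^{-1/2}\psi|^2=o(m).$$
Conditioning on $x$ in place of $y$ increases the left-hand side by $I(u;x\mid y,\mathcal D)$. This is at most $m$ times the entropy of $x_1$ given $y_1$, and that entropy goes to zero with $\eta$. Since $\eta$ is arbitrary,
$$E\,D\big(p(\cdot\mid x,\mathcal D)\,\|\,\mathcal N\big)=o(m).$$

As $E[uu^T\mid\mathcal D]=\Lambda$, the last estimate means that
$$h(g\mid x,\mathcal D)=\tfrac12E\log\det(2\pi e\Lambda)-o(m).$$
Given $\mathcal D$, the covariance of $g$ is $\mathrm{Id}+\Gamma$. Bounding $h(g\mid\mathcal D)$ by the corresponding Gaussian entropy, we get
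$$2J\le E\big[\log\det(\mathrm{Id}+\Gamma)-\log\det(\mathrm{Id}+\Sigma)\big]+o(m).$$

The ordered eigenvalues of $\Sigma$ are nonnegative and do not exceed those of $\Gamma$. The latter are at least $a-o(1)$ with probability tending to one, since the least eigenvalue is a concave function of the matrix. For $0\le t\le s$, concavity of the logarithm gives
$$\log(1+s)-\log(1+t)\le(s-t)\,\frac{\log(1+s)}s,$$
and the last factor decreases with $s$. Using (12) we obtain
$$2J\le\frac{\log(1+a)}a\,c^2E|\bar X|^2+o(m)\le\kappa qm+o(m).$$
With (11) this proves $q\le\kappa q$, and we have

**Theorem 4:** If $\kappa<1$, then $\rho\to0$. This holds when $\alpha>\gamma$, and also when $\alpha>1$ and $\log(1+a)<(\sqrt\alpha-1)^2$.

In the other direction, theorem 2 turns an upper bound on the information into a proof that recall is possible.

**Theorem 5:** If $\limsup I(X;Y)/n^2<\iota(\alpha,\gamma)$, then $\liminf\rho>0$. This holds in each of the following cases:

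(i) $\iota(\alpha,\gamma)>\alpha\log2$, and in particular $\alpha>1$ and $\log(1+a)>4\alpha\log2$;

(ii) $\gamma=\lambda\alpha$, where $\lambda>1$ is fixed and $\alpha$ is small enough.

**Proof:** The information increases with $\gamma$, and $\iota$ is continuous in $\gamma$. By (7), the hypothesis gives $\liminf\Delta(m,n,\gamma')>0$ for some $\gamma'<\gamma$. Theorem 2 then gives the first assertion.

The first condition in (i) suffices because $I(X;Y)\le mn\log2$. For Gaussian patterns, condition the part of column $s+1$ of $Y$ above the diagonal on the first $s$ columns of $X$. It is then Gaussian with covariance $\mathrm{Id}+c^2H_s$, where $H_s$ is the leading $s\times s$ block of $H$. The chain rule and the Bai–Yin theorem give $\iota\ge\frac14\log(1+a)$, which completes (i).

For (ii), reveal all patterns but one. This shows that $I(X;Y)$ is at most $m$ times the information between $X_1$ and $(\lambda/n)^{1/2}X_1^TX_1+Z$, up to $o(n^2)$. Divided by $n$, that information converges [17] to
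$$\min_{t\ge0}\big[\lambda(1-t)^2/4+i(\lambda t)\big],$$
where $i(s)$ is the information between a uniform sign $x_1$ and $\sqrt s\,x_1+\xi$, with $\xi$ standard Gaussian. Take $t=1-1/\lambda$ and note that $i(\lambda-1)<\frac12\log\lambda$. It is then enough to prove
$$\liminf_{\alpha\to0}\ \iota(\alpha,\lambda\alpha)/\alpha\ \ge\ \frac1{4\lambda}+\frac12\log\lambda .\tag{15}$$

Let $\mu_0$ be the semicircle law on $[-2,2]$, with density $f_0$. For $s\ge-2$ its logarithmic potential is $s^2/4-1/2-G(s)$. Here $G=0$ on $[-2,2]$ and $G(s)=\frac12\int_2^s(t^2-4)^{1/2}dt$ for $s>2$. The matrix $H$ is positive semidefinite and has rank at most $m$. Hence $\mu$ has no mass below $-2$, and the distribution functions $F$ and $F_0$ of $\mu$ and $\mu_0$ differ by at most $\alpha$. The second moment of $\mu$ is $1+\gamma(1+\alpha)$. Expanding (3) around $\mu_0$, we get
$$\iota=\frac{\gamma(1+\alpha)}4-\int G\,d\mu+\frac12\iint\log|s-t|\,d(\mu-\mu_0)(s)\,d(\mu-\mu_0)(t).$$

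Put $\theta=\sqrt\lambda\,(1+\sqrt\alpha)^2$, the limit of $\|cH\|/\sqrt n$. Apply the Sudakov–Fernique inequality to $v^TZv$ and $2\xi\cdot v$ on the unit sphere, with $\xi$ a standard Gaussian vector. It bounds the right end of the support of $\mu$ by
$$\max_{0\le t\le1}[\theta(1-t^2)+2t]+2\sqrt\alpha=\theta+1/\theta+2\sqrt\alpha .$$
It follows that
$$\limsup_{\alpha\to0}\frac1\alpha\int G\,d\mu\le G(\lambda^{1/2}+\lambda^{-1/2})=\frac\lambda4-\frac1{4\lambda}-\frac12\log\lambda .$$

By Plancherel's theorem, the double integral is at most $C\|F-F_0\|_{L^2}\|f-f_0\|_{L^2}$ in absolute value. The first norm is $O(\alpha)$. As $\partial_\gamma\iota\ge0$, eq. (4) gives $\int f^3\le3/4\pi^2=\int f_0^3$. Together with the weak convergence $\mu\to\mu_0$, this implies $f\to f_0$ in $L^3$. The supports are bounded, so the convergence also holds in $L^2$. The double integral is thus $o(\alpha)$, and (15) follows. $\square$

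## 5. The critical load

Take $n=\lfloor m/\alpha\rfloor$ and define
$$\alpha_c(\gamma)=\sup\{\alpha:\ \limsup_m\rho(m,n,\gamma)>0\}.$$

**Theorem 6:** For every $\gamma>0$ one has $0<\alpha_c(\gamma)<\infty$, and $\alpha_c$ is continuous and nondecreasing.

(a) If $\alpha>\alpha_c(\gamma)$, then $\rho\to0$ and $I(X;Y)/n^2\to\iota(\alpha,\gamma)$, and both $\mathrm{mse}$ and $\mathrm{mse}^\circ$ converge to the value (4).

(b) If $\alpha<\alpha_c(\gamma)$, there are $\varepsilon>0$ and infinitely many $m$ for which, simultaneously,
$$\rho\ge\varepsilon,\qquad I(X;Y)/n^2\le\iota(\alpha,\gamma)-\varepsilon,\qquad\mathrm{mse}\le\mathrm{mse}^\circ-\varepsilon .$$

**Proof:** A decoder may add noise. It may also ignore some columns and guess their entries. Hence $n\rho(m,n,\gamma)$ is nondecreasing in $\gamma$ and in $n$. In particular $\alpha_c$ is nondecreasing. It is finite by theorem 4 and positive by theorem 5(ii).

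A decoder for $m'<m$ patterns may add $m-m'$ random patterns of its own to the matrix, decode all $m$ patterns, and keep $m'$ of the estimates at random. Each original pattern keeps its estimate with probability $m'/m$. The other patterns can be matched with nonnegative overlap. Thus
$$\rho(m',n,\gamma m'/m)\ge(m'/m)\,\rho(m,n,\gamma).$$
This gives $t\alpha_c(\gamma)\le\alpha_c(t\gamma)\le\alpha_c(\gamma)$ for $0<t<1$, so $\alpha_c$ is continuous.

Let $\alpha>\alpha_c(\gamma)$. By continuity $\alpha>\alpha_c(\gamma_1)$ for some $\gamma_1>\gamma$, so $\rho\to0$ at all ratios up to $\gamma_1$. Theorem 2 and (7) give $I(X;Y)/n^2\to\iota$ on the interval $(0,\gamma_1)$. As a function of $\gamma$, the quantity $I(X;Y)/n^2$ is concave with derivative $\mathrm{mse}/4$ [18]. Its limit is differentiable, so $\mathrm{mse}\to4\partial_\gamma\iota$.

By (7), the same argument applies to the estimation of $O^THO$ from $Y^\circ$. The posterior mean for that problem is equivariant under orthogonal conjugation. It therefore commutes with its argument, and it has the same error when it is used to estimate $H$ from $Y$. Since $\mathrm{mse}\le\mathrm{mse}^\circ$, this proves (a).

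Let $\alpha<\alpha_c(\gamma)$. There is $\alpha_1>\alpha$ such that, with $n_1=\lfloor m/\alpha_1\rfloor$, the quantity $\rho(m,n_1,\gamma)$ is bounded away from zero on an infinite set of $m$. For large $m$ in this set, $\rho(m,n,\gamma)$ is bounded away from zero by monotonicity, and so is $\Delta$ by theorem 3. Equation (7) gives the second inequality of (b).

Finally, $\nabla\log p(Y)=cE[H\mid Y]-Y$. For every estimator $\hat H$ that commutes with $Y$,
$$\big|[Y,\nabla\log p(Y)]\big|\le2c\,\|Y\|\,\big|E[H\mid Y]-\hat H\big| .$$
Outside the exceptional event $\|Y\|\le C\sqrt n$. Hence (9) and Pythagoras' theorem give $\Delta\le C(\mathrm{mse}^\circ-\mathrm{mse})+o(1)$, which is the third inequality. $\square$

Theorems 4 and 5 locate the transition.

**Corollary 7:** For every $\gamma>0$,
$$\alpha_c(\gamma)\le\min\Big\{\gamma,\ \big(1+\sqrt{\log(1+\gamma)}\,\big)^2\Big\}.$$
For $\gamma\to0$ one has $\alpha_c(\gamma)/\gamma\to1$. For $\gamma\to\infty$ one has
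$$\frac{\log\gamma}{4\log2}-o(1)\le\alpha_c(\gamma)\le[1+o(1)]\log\gamma .$$

The failure of universality for large $\gamma$ at each load is due to Barbier et al. [10]. To our knowledge, neither the validity of (3) for sign patterns throughout the phase without recall, nor the coincidence of the three transitions, had been proved before.

## 6. Conclusion

For random sign patterns and Gaussian noise, a Hebbian matrix has a capacity that does not refer to any decoding rule. The number of patterns per neuron that can be partly recalled is of order $\log(1+\gamma)$, which is the order of the Shannon capacity of one weight. Beyond this load the observed matrix is within divergence $o(n^2)$ of a randomly rotated copy of itself. The same conclusions hold for the matrices $X^TX+(k-m)\mathrm{Id}$ considered in [1], since they differ from $H$ by a known matrix.

Several questions remain open. We have not found the exact value of $\alpha_c(\gamma)$, nor the mutual information below it, for which a formula is proposed in [10]. We have not proved that $I(X;Y)/n^2$ converges there, and theorem 6(b) is obtained only for infinitely many $m$. Finally, recall means a positive overlap with the patterns, and no bound is given on the running time of the decoder.
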